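\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\err}{\operatorname{err}}

\title{Approximating Hessian-vector products from noisy function values:\\
parabolic sample sets and a lower bound for every budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately a Hessian-vector product in $\R^n$, $n\ge2$, can be approximated from $N$ function values taken in a fixed ball, each with an error of at most $\eps$. The numbers $n$ and $N$ are fixed and $\eps$ tends to zero. We prove that every method, even an adaptive and randomized one, has worst-case error at least a constant times $\eps^{N/(N+3(n-1))}$, however many derivatives of the function are bounded. Conversely, if $q\ge2$ and $q+2$ derivatives are bounded, then $qn+1$ points on parabolas and their common tangent give error $O(\eps^{q/(q+3)})$. Hence the least number of evaluations giving this accuracy lies between $q(n-1)$ and $qn+1$. In particular, the accuracy $\sqrt\eps$, which the generalized centered simplex Hessian reaches with $4n-1$ evaluations, costs $3n+O(1)$ evaluations when five derivatives are bounded. We also give lower bounds for any set of entries of the Hessian and for order-$P$ derivatives.
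\end{abstract}

\section{Introduction}\label{sec:intro}

Newton-type methods often use the Hessian only through its products with vectors. In derivative-free optimization these products have to be built from function values, which are usually expensive and inexact. It is therefore useful to know the best accuracy that a given number of evaluations can provide.

Jarry-Bolduc and Planiden \cite{JP} approximate a Hessian-vector product (HVP) $\nabla^2f(x^0)v$ with the \emph{generalized simplex Hessian} (GSH) and the \emph{generalized centered simplex Hessian} (GCSH) of \cite{HJP}. They obtain order-1 accuracy from $2n+1$ evaluations and order-2 accuracy from $4n-1$ evaluations. They also treat the diagonal, the off-diagonal entries and a row of the Hessian, and they ask whether their counts for the last two are minimal.

To compare these techniques with all other methods, order of accuracy is not enough. If the shape of the sample set may vary with its radius, then the order can be raised at will by adding one distant point that is never used. We therefore measure the error against the noise level $\eps$ of the function values. A sample set of fixed shape and radius $h$ that is order-$k$ accurate for a second derivative has error $O(h^k+\eps/h^2)$, which is $O(\eps^{k/(k+2)})$ for a suitable $h$ (see, for instance, \cite{SXXN}). The two HVP formulas of \cite{JP} thus have \emph{noise exponents} $1/3$ and $1/2$.

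For functions of one variable, the best placement of inexact samples is studied in \cite{AJJ,OS}. In several variables, Davydov and Schaback \cite{DS} optimize the weights of a differentiation formula on a given sample set. In automatic differentiation, mixed partial derivatives are recovered from Taylor coefficients along lines \cite{GUW}, and minimizing the number of lines is a Waring decomposition problem \cite{FZ}. Shi, Hu, Lin and Kawaguchi \cite{SHLK} recover them from higher Taylor coefficients along curves, and our formulas use a finite-difference version of that idea. We are not aware of an earlier lower bound on the noise exponent of an HVP in terms of the number of evaluations.

The main goal of this paper is to prove such a bound and to show that it is nearly attained. For $n\ge2$, no method with $N$ evaluations in a fixed ball has a noise exponent larger than
\[
\frac{N}{N+3(n-1)}
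\]
(Theorem \ref{thm:lower}). For $q\ge2$ and functions of class $\mathcal C^{q+2}$, an explicit formula with $qn+1$ evaluations has exponent $q/(q+3)$ (Theorem \ref{thm:upper}). No method can reach that exponent while saving more than $q+1$ evaluations. Table \ref{tab} shows the first cases. Note that the new formulas use more smoothness than those of \cite{JP}.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
Evaluations & Formulas of \cite{JP} & Theorem \ref{thm:upper} & No method exceeds\\ \hline
$2n+1$ & $1/3$ \ ($\mathcal C^3$) & $2/5$ \ ($\mathcal C^4$) & $(2n+1)/(5n-2)$\\
$3n+1$ & & $1/2$ \ ($\mathcal C^5$) & $1/2$, if $n\ge6$\\
$4n-1$ & $1/2$ \ ($\mathcal C^4$) & & $(4n-1)/(7n-4)$\\
$4n+1$ & & $4/7$ \ ($\mathcal C^6$) & $(4n+1)/(7n-2)$
\end{tabular}
\caption{Noise exponents for an HVP, with the smoothness used by each formula}\label{tab}
\end{table}

The lower bound has to allow for sample points at many different length scales, and for points that serve several entries of the HVP at once. Such sharing can really improve the exponent (Example \ref{ex:share}). We deal with both difficulties through an inequality for the moments of rank-one matrices (Theorem \ref{thm:moment}). A secondary goal is to apply this inequality to the other quantities considered in \cite{JP}.

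The paper is arranged in the following way. Section \ref{sec:prel} defines the model and collects three standard tools. Section \ref{sec:upper} presents the parabolic formulas. Section \ref{sec:lower} proves the moment inequality and the lower bounds for an HVP. Section \ref{sec:other} treats sets of entries of the Hessian and order-$P$ derivatives, and Section \ref{sec:conc} lists some open questions.

\section{Preliminaries}\label{sec:prel}

We assume $n\ge2$ and $\|v\|=1$. After a translation and an orthogonal change of coordinates, $x^0=0$ and $v=e^1$, where $e^1,\dots,e^n$ is the standard basis. Vectors carry the Euclidean norm, and matrices and multilinear maps carry the induced norm. The closed unit ball of $\R^n$ is denoted by $B$. For an integer $K\ge2$, let $\F_K$ be the set of functions $f$ that are $\mathcal C^K$ on a neighborhood of $B$ and satisfy $\|\nabla^jf(x)\|\le1$ for $x\in B$ and $0\le j\le K$. The noise level always satisfies $0<\eps\le1$.

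We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the integer parameters of the statement concerned, such as $n$, $N$ and $K$. In particular, $C$ never depends on $\eps$ or on the sample points. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

\begin{definition}[Minimal error]
Let $Lf\in\R^d$ be a list of partial derivatives of $f$ at $0$, of order at most $K$. A \emph{method with $N$ evaluations} selects points $x^1,\dots,x^N\in B$ one at a time, receives $u_k=f(x^k)+\xi_k$ after selecting $x^k$, and returns a vector $\widehat L\in\R^d$. Each choice may depend measurably on $\eps$, on the values already received and on a random seed. The \emph{minimal error} is
\[
\err_K(L;N,\eps)=\inf_{\text{methods}}\ \sup_{f\in\F_K}\ \sup_{\xi\in[-\eps,\eps]^N}\mathbb E\,\|\widehat L-Lf\|.
\]
When $Lf=\nabla^2f(0)e^1$, we simply write $\err_K(N,\eps)$.
\end{definition}

Our lower bounds come from polynomials that are hidden by the noise. For a polynomial $g$, let $|g|$ be the largest modulus of a coefficient. Let $V$ be the real span of $D$ monomials, and suppose $L$ is not zero on $V$. For $X=(x^1,\dots,x^N)\in B^N$, define
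\begin{equation}\label{eq:delta}
\delta(X)=\max\bigl\{\|Lg\|: g\in V,\ |g|\le1,\ |g(x^k)|\le\eps\text{ for all }k\bigr\}>0 .
\end{equation}
The next two lemmas are versions of standard arguments in optimal recovery and information-based complexity \cite{MR,TWW}. Their constants may depend on $V$, which will be determined by the integer parameters in each application.

\begin{lemma}\label{lem:fool}
We have $\err_K(L;N,\eps)\gtrsim\inf_{X\in B^N}\delta(X)$.
\end{lemma}
\begin{proof}
Call the infimum $\delta_*$. Choose $\gamma\in(0,1]$ such that the cube $\{f\in V:|f|\le\gamma\}$ lies in $\F_K$. Draw $f$ uniformly from this cube and, independently, $\xi$ uniformly from $[-\eps,\eps]^N$. It suffices to bound the mean error for each fixed seed. The points and the output are then functions of $u=(u_1,\dots,u_N)$.

Given $f$ and $u_1,\dots,u_{k-1}$, the value $u_k$ is uniform on an interval of length $2\eps$. Hence $(f,u)$ has a constant density on the set where $f$ belongs to
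\[
Z(u)=\{f\in V:|f|\le\gamma,\ |u_k-f(x^k)|\le\eps\text{ for all }k\}.
\]
Define $Z'(u)$ in the same way with $\gamma/2$ and $\eps/2$. The event $f\in Z'(u)$ has probability $2^{-D-N}$.

Fix $u$, and let $g$ attain the maximum in \eqref{eq:delta}. If $f\in Z'(u)$, then both functions $f\pm\gamma g/2$ lie in $Z(u)$, and the errors of $\widehat L(u)$ on them add up to at least $\gamma\delta_*$. Therefore
\[
2\int_{Z(u)}\|\widehat L(u)-Lf\|\,df\ge\gamma\delta_*\operatorname{vol}Z'(u).
\]
Integrating over $u$ shows that the mean error is at least $2^{-D-N-1}\gamma\delta_*$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $X\in B^N$ and $\delta=\delta(X)$. There are $w^1,\dots,w^N\in\R^d$ such that
\[
\|w^k\|\lesssim\frac\delta\eps\qquad\text{and}\qquad\Bigl\|\sum_{k=1}^Ng(x^k)w^k-Lg\Bigr\|\lesssim\delta\,|g|
\]
for every polynomial $g$ whose real and imaginary parts lie in $V$.
\end{lemma}
\begin{proof}
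Embed $V$ in $\R^{D+N}$, equipped with the maximum norm, by sending $g$ to its coefficients followed by the numbers $g(x^k)/\eps$. Each component of $L$ has norm at most $\delta$ on the image. By the Hahn--Banach theorem, it is represented by a vector of $\ell_1$-norm at most $\delta$. The last $N$ entries of this vector, divided by $\eps$, give the corresponding components of $w^1,\dots,w^N$. The estimate for complex $g$ follows by linearity.
\end{proof}

For a polynomial $U(t)=\sum_jU_jt^j$ in one complex variable and $r\ge0$, put $|U|_r=\max_j|U_j|r^j$, so that $|U|_0=|U(0)|$. For a matrix of polynomials, $|U|_r$ is the maximum over the entries. This quantity is continuous and nondecreasing in $r$.

\begin{lemma}\label{lem:point}
Given $J$ polynomials of degree at most $D$ and a radius $r>0$, there is $\tau\in\C$ with $|\tau|=r$ such that $|U(\tau)|\asymp|U|_r$ for each of these polynomials $U$. The constants depend only on $J$ and $D$.
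\end{lemma}
\begin{proof}
By scaling, assume $r=1$. The bound $|U(\tau)|\le(D+1)|U|_1$ holds on the whole circle. Take $JD+1$ equally spaced points on it. By Lagrange interpolation, there is $C=C(J,D)$ such that any $D+1$ of them include a point with $|U(\tau)|\ge|U|_1/C$. So each polynomial violates this inequality at no more than $D$ of the points, and some point works for all $J$ polynomials.
\end{proof}

Finally, let $\sigma_1(A)\ge\dots\ge\sigma_d(A)$ be the singular values of $A\in\C^{d\times d}$. Let $\wedge^iA$ be the matrix of its $i\times i$ minors, with $\wedge^0A=1$. We use the well-known facts \cite{Bhatia}
\begin{equation}\label{eq:sv}
\|{\wedge^iA}\|=\sigma_i(A)\,\|{\wedge^{i-1}A}\|,\qquad \sigma_i(A')\le\sigma_i(A)+\|A'-A\|.
\end{equation}
The symbol $\otimes$ denotes the Kronecker product.

\section{Approximating a Hessian-vector product along parabolas}\label{sec:upper}

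In this section, we sample $f$ on the line $t\mapsto te^1$ and on $n-1$ parabolas tangent to it. Define
\[
D_j(t)=f(te^1+t^2e^j)-f(te^1),\qquad j\in\{2,\dots,n\}.
\]
The coefficient of $t^3$ in the Taylor expansion of $D_j$ is the $j$th entry of the HVP.

Fix $q\ge2$ and let
\[
t_0=0,\qquad t_k=\frac1k\quad(1\le k<q),\qquad t_q=-\frac{2}{q(q-1)} .
\]
Since $\sum_{k=1}^q1/t_k=0$, the polynomial $\omega(t)=\prod_{k=1}^q(t-t_k)$ satisfies $\omega'(0)=0$. Polynomial interpolation gives weights $a_k$ and $b_k$ such that
\begin{equation}\label{eq:weights}
\sum_{k=1}^qa_k\varphi(t_k)=\varphi'(0),\qquad\sum_{k=0}^qb_k\varphi(t_k)=\varphi''(0)
\end{equation}
for polynomials of degree at most $q-1$ and $q$, respectively. Both sides of the first identity vanish for $\varphi=\omega$, and both sides of the second vanish for $\varphi=t\omega$. So the identities hold up to degree $q$ and $q+1$, respectively. This gain of one degree is the superconvergence described in \cite{SV}.

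\begin{definition}[Parabolic approximation]
For $0<h\le1/2$, the \emph{parabolic approximation} $\pi_q(f;h)\in\R^n$ has entries
\[
[\pi_q(f;h)]_1=\frac1{h^2}\sum_{k=0}^qb_kf(ht_ke^1),\qquad
[\pi_q(f;h)]_j=\frac1{h^3}\sum_{k=1}^q\frac{a_k}{t_k^2}D_j(ht_k)\quad(j\ge2).
\]
\end{definition}

It uses $q+1$ points on the line and $q$ further points on each parabola. This makes $qn+1$ evaluations, all in $B$.

\begin{theorem}[Error bound for the parabolic approximation]\label{thm:upper}
Let $q\ge2$, $f\in\F_{q+2}$ and $0<h\le1/2$. If $\pi_q(f;h)$ is computed from values with errors at most $\eps$, then each entry differs from the corresponding entry of $\nabla^2f(0)e^1$ by at most $C_q(h^q+\eps/h^3)$, where $C_q$ depends only on $q$. Consequently,
\[
\err_K(qn+1,\eps)\lesssim\eps^{q/(q+3)}\qquad\text{for all }K\ge q+2 .
\]
\end{theorem}
\begin{proof}
For $j\ge2$ and $|t|\le1/2$, we have $D_j(t)=t^2g_j(t)$, where
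\[
g_j(t)=\int_0^1\partial_jf(te^1+st^2e^j)\,ds .
\]
The function $g_j$ has $q+1$ continuous derivatives, bounded in terms of $q$, and $g_j'(0)=\partial_1\partial_jf(0)$. With exact values, $[\pi_q(f;h)]_j=h^{-1}\sum_ka_kg_j(ht_k)$. Expanding $g_j$ to degree $q$ and using \eqref{eq:weights}, we see that this is $g_j'(0)+O(h^q)$. Similarly, expanding $f(te^1)$ to degree $q+1$ gives $[\pi_q(f;h)]_1=\partial_1^2f(0)+O(h^q)$. The noise changes each entry by $O(\eps/h^3)$. For the last claim, take $h=\frac12\eps^{1/(q+3)}$.
\end{proof}

\begin{example}
For $j\ge2$, the first two formulas are
\[
[\pi_2(f;h)]_j=\frac{D_j(h)-D_j(-h)}{2h^3},\qquad
[\pi_3(f;h)]_j=\frac{-5D_j(h)+128D_j(h/2)-243D_j(-h/3)}{20h^3}.
\]
In the notation of \cite{JP}, the first comes from the GSH at the shifted point $-hv$, with $S=h^2\,[e^2\ \cdots\ e^n]$ and $\overline T=2hv$. The error bounds of \cite{JP} suggest reducing the radii of $S$ and $\overline T$ at the same rate. Here the shift and the unequal rates raise the exponent from $1/3$ to $2/5$ with the same $2n+1$ evaluations.
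\end{example}

\section{Bounding the error of every method from below}\label{sec:lower}

In this section, we show that the parabolic approximations are close to optimal. We begin with a statement about matrices.

\subsection{Bounding the moments of rank-one matrices}

In the applications, $t_k$ will measure the distance of a sample point from the origin and $A_k$ will contain its weight. No assumption is made on the relative sizes of the $t_k$, and they need not be distinct.

\begin{theorem}[Moment inequality]\label{thm:moment}
Let $d,M,p$ be positive integers, $\delta>0$ and $0<\eps\le1$. Let $t_1,\dots,t_M\in\C$ satisfy $0<|t_k|\le1$, and let $A_1,\dots,A_M\in\C^{d\times d}$ have rank at most one. Suppose that
\[
\|A_k\|\le\frac\delta\eps|t_k|^p\quad(1\le k\le M),\qquad
\Bigl\|\sum_kA_k-\Id\Bigr\|\le\delta,\qquad
\Bigl\|\sum_kt_k^jA_k\Bigr\|\le\delta\quad(1\le j\le M).
\]
Then $\delta\ge c\,\eps^{M/(M+pd)}$, where $c>0$ depends only on $d$, $M$ and $p$.
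\end{theorem}
\begin{proof}
Define
\[
E(t)=\frac1\delta\Bigl(\sum_k\frac{t}{t-t_k}A_k-\Id\Bigr),\qquad
G(t)=-\frac1\delta\Bigl(\Id+\sum_k\sum_{j=1}^{p-1}\Bigl(\frac t{t_k}\Bigr)^jA_k\Bigr).
\]
The identity $\frac t{t-t_k}=-\sum_{j=1}^{p-1}(t/t_k)^j+(t/t_k)^p\frac{t_k}{t-t_k}$ gives
\begin{equation}\label{eq:EG}
\|E(t)-G(t)\|\le\frac{|t|^p}\eps\sum_k\frac{|t_k|}{|t-t_k|}.
\end{equation}
We will choose radii $r_1\ge\dots\ge r_d$ such that the $i$th singular value of $E$ is at most of order $r_i^p/\eps$ at a suitable point of modulus $r_i$. Because $E$ has only $M$ poles, these radii can be taken small. Passing to the polynomial $G$ then bounds $|\det G(0)|=\delta^{-d}$.

\medskip\noindent\emph{Step 1: the minors of $E$.}
Let $Q(t)=\prod_k(t-t_k)$ and $H_i=Q\cdot{\wedge^iE}$ for $0\le i\le d$. Since the $A_k$ have rank at most one, every minor of $\sum_ks_kA_k-\Id$ is affine in each $s_k$. Hence $H_i$ is a matrix of polynomials of degree at most $M$.

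For $|t|>1$, we have $E(t)=\sum_{j\ge0}E_jt^{-j}$, and the hypotheses give $\|E_j\|\le1$ for $j\le M$. The coefficients of the nonnegative powers of $t$ in $Q\cdot{\wedge^iE}$ are fixed polynomials in the $t_k$ and the entries of $E_0,\dots,E_M$. So there is $C_0=C_0(d,M)\ge1$ such that $|H_i|_1\le C_0$ for all $i$. The hypotheses remain true when $\eps$ is decreased. Replacing $\eps$ by $\eps/(2C_0)$, we may therefore assume $\eps<1/C_0$.

Put $F_i(r)=|H_i|_r/C_0$ for $0\le r\le1$. These functions are continuous, and they are positive because $F_i(0)=|Q(0)|\delta^{-i}/C_0$. For $0<r<1$, put
\[
\theta_i(r)=\frac{\log F_i(r)}{\log r}.
\]
The function $F_i$ is a maximum of terms $br^j$ with $0<b\le1$, so $\theta_i$ is a minimum of terms $j+|\log b|/|\log r|$. Thus $\theta_i$ is nonnegative and nondecreasing. Since $H_0=Q$ is monic, $F_0(r)\ge r^M/C_0$, and so
\begin{equation}\label{eq:theta0}
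\theta_0(r)\le M+\frac{\log C_0}{\log(1/r)} .
\end{equation}

\medskip\noindent\emph{Step 2: the radii.}
Let $r_0=1$. For $i=1,\dots,d$, let $r_i$ be the largest $r\in(0,r_{i-1}]$ such that
\begin{equation}\label{eq:radius}
\eps F_i(r)\ge r^pF_{i-1}(r).
\end{equation}
It exists because \eqref{eq:radius} holds for all small $r$. We have $r_1<1$, since $\eps F_1(1)<1/C_0\le F_0(1)$. By continuity, for each $i$ either \eqref{eq:radius} is an equality at $r_i$, or $i\ge2$ and $r_i=r_{i-1}$.

Write $\lambda_i=\log(1/r_i)>0$. Taking logarithms in \eqref{eq:radius} and dividing by $\log r_i<0$ gives
\[
\frac{\log(1/\eps)}{\lambda_i}\le p+\theta_{i-1}(r_i)-\theta_i(r_i).
\]
For $i\ge2$ we have $\theta_{i-1}(r_i)\le\theta_{i-1}(r_{i-1})$, so the sum over $i$ telescopes. Using $\theta_d\ge0$ and \eqref{eq:theta0}, we obtain
\[
\log\frac1{C_0\eps}\ \sum_{i=1}^d\frac1{\lambda_i}\le M+pd .
\]
Since $(\sum_i\lambda_i)(\sum_i1/\lambda_i)\ge d^2$, it follows that
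\begin{equation}\label{eq:product}
r_1r_2\cdots r_d\le(C_0\eps)^{d^2/(M+pd)} .
\end{equation}

\medskip\noindent\emph{Step 3: the singular values.}
Apply Lemma \ref{lem:point} at radius $r_i$ to the entries of $H_0,\dots,H_d$, the entries of $\wedge^1G,\dots,\wedge^dG$, and the polynomials $t-t_k$. Their number and degrees are bounded in terms of $d$, $M$ and $p$. Call the resulting point $\tau_i$, and use the same point whenever two radii coincide.

We have $|\tau_i-t_k|\gtrsim|t_k|>0$. Thus $E(\tau_i)$ is defined, and \eqref{eq:EG} gives $\|E(\tau_i)-G(\tau_i)\|\lesssim r_i^p/\eps$. By \eqref{eq:sv},
\[
\sigma_i(E(\tau_i))=\frac{\|H_i(\tau_i)\|}{\|H_{i-1}(\tau_i)\|}\asymp\frac{F_i(r_i)}{F_{i-1}(r_i)} .
\]
If \eqref{eq:radius} is an equality at $r_i$, this yields $\sigma_i(E(\tau_i))\lesssim r_i^p/\eps$. Otherwise $\tau_i=\tau_{i-1}$, and the same bound follows by induction from $\sigma_i\le\sigma_{i-1}$. The second part of \eqref{eq:sv} now gives
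\begin{equation}\label{eq:sigmaG}
\sigma_i(G(\tau_i))\lesssim r_i^p/\eps,\qquad i\in\{1,\dots,d\}.
\end{equation}

\medskip\noindent\emph{Step 4: the determinant.}
By the choice of $\tau_i$, \eqref{eq:sv}, \eqref{eq:sigmaG} and $r_i\le r_{i-1}$,
\[
|{\wedge^iG}|_{r_i}\lesssim\|{\wedge^iG(\tau_i)}\|
=\sigma_i(G(\tau_i))\,\|{\wedge^{i-1}G(\tau_i)}\|
\lesssim\frac{r_i^p}\eps\,|{\wedge^{i-1}G}|_{r_{i-1}} .
\]
Chaining these inequalities and using \eqref{eq:product}, we get
\[
\delta^{-d}=|\det G(0)|\le|{\wedge^dG}|_{r_d}\lesssim\eps^{-d}(r_1\cdots r_d)^p\lesssim\eps^{-dM/(M+pd)} .\qedhere
\]
\end{proof}

\subsection{Bounding the error for a Hessian-vector product}

We now write $x=(y,z)$, with $y\in\R$, $z\in\R^m$ and $m=n-1$. We call the line $z=0$ the \emph{axis}. We need one elementary fact: for any nonzero $z^1,\dots,z^N\in\R^m$, there is a linear form $\ell$ of norm one such that
\begin{equation}\label{eq:ell}
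|\ell(z^k)|\gtrsim\|z^k\|\qquad\text{for all }k .
\end{equation}
Indeed, if $\ell$ is drawn uniformly from the unit sphere and $c=c(m,N)>0$ is small, then each event $|\ell(z^k)|<c\|z^k\|$ has probability less than $1/N$.

\begin{theorem}[Lower bound for an HVP]\label{thm:lower}
For all $n\ge2$, $N\ge1$ and $K\ge2$, there is $c=c(n,N,K)>0$ such that
\[
\err_K(N,\eps)\ge c\,\eps^{N/(N+3(n-1))}\qquad\text{for all }0<\eps\le1 .
\]
\end{theorem}
\begin{proof}
Discarding an entry of the HVP cannot increase the minimal error, so let $Lg=(\partial_y\partial_{z_i}g(0))_{i=1}^m$. Let $V$ be spanned by the monomials of degree between $2$ and $2N+2$ that vanish on the axis. By Lemma \ref{lem:fool}, it suffices to bound $\delta=\delta(X)$ for arbitrary points $x^k=(y_k,z^k)\in B$. A point on the axis imposes no constraint in \eqref{eq:delta}, and moving it off the axis cannot increase $\delta$. So we assume $z^k\ne0$ for all $k$.

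Take $w^k\in\R^m$ from Lemma \ref{lem:dual} and $\ell$ from \eqref{eq:ell}. Define the complex polynomial
\[
R(x)=y^2+\sqrt{-1}\,\ell(z).
\]
Since $|R|^2=y^4+\ell(z)^2$ at real points, each of the two square roots $t$ of $R(x^k)$ satisfies
\begin{equation}\label{eq:gauge}
0<|t|\le1,\qquad|y_k|\le|t|,\qquad\|z^k\|\lesssim|t|^2 .
\end{equation}
To each of the $2N$ pairs $(k,t)$, we attach the matrix
\[
A_{k,t}=\frac12\begin{bmatrix}y_k&y_k^2/t\\ t&y_k\end{bmatrix}\otimes w^k(z^k)^\top\in\C^{2m\times2m}.
\]
Both factors have rank at most one, so $A_{k,t}$ does too. By \eqref{eq:gauge}, $\|A_{k,t}\|\lesssim(\delta/\eps)|t|^3$.

For a polynomial $\varphi$, write $\langle\varphi\rangle=\sum_k\varphi(x^k)\,w^k(z^k)^\top$. Odd powers of $t$ cancel in the sum over the two roots. Hence, for $s\ge0$,
\begin{equation}\label{eq:moments}
\sum_{k,t}t^{2s}A_{k,t}=\begin{bmatrix}\langle yR^s\rangle&0\\0&\langle yR^s\rangle\end{bmatrix},\qquad
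\sum_{k,t}t^{2s+1}A_{k,t}=\begin{bmatrix}0&\langle y^2R^s\rangle\\ \langle R^{s+1}\rangle&0\end{bmatrix}.
\end{equation}
Let $\varphi$ be a polynomial that occurs in \eqref{eq:moments} for a power of $t$ not exceeding $2N$. Then $z_i\varphi$ has real and imaginary parts in $V$, and $|z_i\varphi|\lesssim1$. By Lemma \ref{lem:dual}, the $i$th column of $\langle\varphi\rangle$ is within $O(\delta)$ of $L(z_i\varphi)$. That is,
\[
\|\langle\varphi\rangle-\partial_y\varphi(0)\Id\|\lesssim\delta .
\]
Among these polynomials, $\partial_y\varphi(0)=0$ except for $\varphi=y$, which occurs only for the power $t^0$. So the hypotheses of Theorem \ref{thm:moment} hold with $M=2N$, $d=2m$, $p=3$, and a constant multiple of $\delta$ in place of $\delta$. We conclude that $\delta\gtrsim\eps^{2N/(2N+6m)}$.
\end{proof}

Every polynomial in this proof vanishes on the axis and has zero gradient at the origin. The bound therefore remains true if the method receives, exactly and at no cost, $\nabla f(x^0)$ and all values of $f$ on the line through $x^0$ in direction $v$.

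\begin{corollary}[Number of function evaluations]\label{cor:count}
Let $n\ge2$, $q\ge2$ and $K\ge q+2$. The least $N$ such that $\err_K(N,\eps)=O(\eps^{q/(q+3)})$ as $\eps\to0$ satisfies
\[
q(n-1)\le N\le qn+1 .
\]
\end{corollary}
\begin{proof}
The inequality $N/(N+3(n-1))\ge q/(q+3)$ is equivalent to $N\ge q(n-1)$. Apply Theorems \ref{thm:upper} and \ref{thm:lower}.
\end{proof}

We may also compare the exponents at the budget $N=qn+1$. Theorem \ref{thm:upper} attains $q/(q+3)$, while Theorem \ref{thm:lower} allows at most $(qn+1)/((q+3)n-2)$. The difference is less than $1/n$ for every $q\ge2$.

\subsection{Refining the bound for small budgets}

For small $N$, a dimension count gives more precise information.

\begin{proposition}\label{prop:small}
Let $n\ge2$ and $K\ge2$.
\begin{enumerate}
\item[(i)] If $N\le2n$, then $\err_K(N,\eps)\gtrsim1$.
\item[(ii)] If $N<4(n-1)$, then $\err_K(N,\eps)\gtrsim\sqrt\eps$.
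\end{enumerate}
In particular, if $n\ge6$, $K\ge5$ and $3n+1\le N\le4n-5$, then $\err_K(N,\eps)\asymp\sqrt\eps$.
\end{proposition}
\begin{proof}
In both parts, we bound $\delta(X)$ and apply Lemma \ref{lem:fool}.

(i) Let $V$ consist of the polynomials of degree at most $4$. The polynomials $g=\alpha+\beta^\top x+y\,\gamma^\top x$ form a space of dimension $2n+1$, so one of them has $|g|=1$ and vanishes on $X$. The HVPs of $g$, $yg$ and $y^2g$ at $0$ are $\gamma+\gamma_1e^1$, $\beta+\beta_1e^1$ and $2\alpha e^1$. One of these has norm at least $1$.

(ii) Let $V$ consist of the polynomials of degree at most $4$ that vanish on the axis. As in the proof of Theorem \ref{thm:lower}, assume $z^k\ne0$, and use the same $L$ and $\ell$. Since $N<4m$, there are polynomials $g_i=z^\top(\alpha^i+y\beta^i)$, $i\in\{0,1\}$, such that $\max\{|g_0|,|g_1|\}=1$ and $g=g_0+\ell(z)g_1$ vanishes on $X$.

Suppose $|g_0|\ge\sqrt\eps$. Since $Lg=\beta^0$ and $L(yg)=\alpha^0$, one of $g$ and $yg$ shows that $\delta(X)\gtrsim\sqrt\eps$. Otherwise $|g_1|=1$, and \eqref{eq:ell} gives
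\[
|g_1(x^k)|=\frac{|g_0(x^k)|}{|\ell(z^k)|}\lesssim\sqrt\eps .
\]
Then $\sqrt\eps\,g_1$ and $\sqrt\eps\,yg_1$ are $O(\eps)$ on $X$, and $L$ maps them to $\sqrt\eps\,\beta^1$ and $\sqrt\eps\,\alpha^1$. After division by a constant, one of them shows that $\delta(X)\gtrsim\sqrt\eps$.

The last claim follows from (ii) and Theorem \ref{thm:upper} with $q=3$.
\end{proof}

The polynomials in part (i) vanish exactly on $X$. So $2n$ evaluations are insufficient for a row of the Hessian even without noise, as expected in \cite[Section 3.3]{JP}.

In view of part (ii), one might guess that $N/(n-1)$ can always be rounded down to an integer in Theorem \ref{thm:lower}. The following example shows that it cannot.

\begin{example}\label{ex:share}
Let $\omega(t)=t^5+10(t^2-1)(t^2-4)$. Its signs at $-11,-3,-2,0,\frac32,2$ alternate, so it has five distinct real roots $s_1,\dots,s_5$. Since $\omega'(0)=\omega'''(0)=0$, the interpolatory formulas for $\varphi'(0)$ and $\varphi'''(0)$ on these roots are exact up to degree $5$.

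Let $f\in\F_6$. For indices $i,j\ge2$ and small $\eta>0$, put
\[
\varphi(t)=f(te^1+t^2e^j+\eta e^i)-f(te^1).
\]
Then $\varphi'(0)=\eta\,\partial_1\partial_if(0)+O(\eta^2)$ and $\varphi'''(0)=6\,\partial_1\partial_jf(0)+O(\eta)$. The five noisy values $\varphi(hs_k)$ therefore give the entries $i$ and $j$ of the HVP with errors
\[
O\Bigl(\eta+\frac{h^6+\eps}{h\eta}\Bigr)\qquad\text{and}\qquad O\Bigl(\eta+\frac{h^6+\eps}{h^3}\Bigr).
\]
The five points on the axis give the first entry with error $O(h^3+\eps/h^2)$.

Take $h=\eps^{1/6}/22$ and $\eta=h^{5/2}$, and cover $\{2,\dots,n\}$ by pairs. All the points lie in $B$, and we obtain the HVP with error $O(\eps^{5/12})$ from $5\lceil(n-1)/2\rceil+5$ evaluations. For $n\ge17$, this is fewer than $3(n-1)$ evaluations, and yet $5/12>2/5$.
\end{example}

\section{Approximating other derivatives}\label{sec:other}

In this section, we apply Theorem \ref{thm:moment} to two further problems.

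\subsection{Approximating a set of entries of the Hessian}

\begin{theorem}[Lower bound for a set of entries]\label{thm:entries}
Let $Lf$ consist of $d\ge1$ distinct entries $[\nabla^2f(0)]_{i,j}$ with $i\le j$. For all $N\ge1$ and $K\ge2$,
\[
\err_K(L;N,\eps)\gtrsim\eps^{N/(N+2d)} .
\]
\end{theorem}
\begin{proof}
Let $V$ be spanned by the monomials of degree between $2$ and $N+2$, and let $\delta=\delta(X)$. As before, we may assume $x^k\ne0$ and choose a linear form $\ell$ on $\R^n$ of norm one with $|\ell(x^k)|\gtrsim\|x^k\|$. Let $\mu(x)\in\R^d$ list the monomials $x_ix_j$ of the selected entries, halved when $i=j$. With $w^k$ from Lemma \ref{lem:dual}, put
\[
t_k=\ell(x^k),\qquad A_k=w^k\mu(x^k)^\top .
\]
Then $\|A_k\|\lesssim(\delta/\eps)|t_k|^2$. For $0\le s\le N$, column $a$ of $\sum_kt_k^sA_k$ is within $O(\delta)$ of $L(\ell^s\mu_a)$. This vector is column $a$ of $\Id$ if $s=0$, and is zero otherwise. Apply Theorem \ref{thm:moment} with $M=N$ and $p=2$, and then Lemma \ref{lem:fool}.
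\end{proof}

Thus accuracy $O(\sqrt\eps)$ requires at least $2d$ evaluations. This is $2n$ for the diagonal and $n^2-n$ for the off-diagonal entries. The order-2 formulas of \cite{JP} reach this accuracy on $\F_4$ with $2n+1$ and $n^2+n+1$ evaluations. So these two formulas, unlike the one for an HVP, have the optimal leading term however smooth the function is.

\subsection{Approximating order-$P$ derivatives}

The order-$P$ analogue of the HVP is $\nabla^Pf(0)[v,\dots,v,\cdot\,]$. With $v=e^1$, it is the vector $L_Pf=(\partial_1^{P-1}\partial_jf(0))_{j=1}^n$.

\begin{theorem}[Bounds for order-$P$ derivatives]\label{thm:P}
Let $n\ge2$, $P\ge2$, $N\ge1$ and $q\ge1$.
\begin{enumerate}
\item[(i)] If $K\ge P$, then $\err_K(L_P;N,\eps)\gtrsim\eps^{N/(N+(2P-1)(n-1))}$.
\item[(ii)] If $K\ge q+P$, then $\err_K(L_P;(q+P-1)n+1,\eps)\lesssim\eps^{q/(q+2P-1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
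(i) We follow the proof of Theorem \ref{thm:lower}. Let $Lg$ list the Taylor coefficients of $y^{P-1}z_1,\dots,y^{P-1}z_m$ in $g$. These are entries of $L_Pg$ divided by $(P-1)!$. Let $V$ be spanned by the monomials of degree at most $PN+P$ that vanish on the axis, and let $R=y^P+\sqrt{-1}\,\ell(z)$. Each of the $P$ roots $t$ of $t^P=R(x^k)$ satisfies $0<|t|\le1$, $|y_k|\le|t|$ and $\|z^k\|\lesssim|t|^P$. Put
\[
A_{k,t}=\frac1P\Bigl[\,y_k^{P-1-a}t^a\cdot(y_k/t)^b\,\Bigr]_{a,b=0}^{P-1}\otimes w^k(z^k)^\top .
\]
This matrix has rank at most one, and $\|A_{k,t}\|\lesssim(\delta/\eps)|t|^{2P-1}$.

Let $0\le j\le PN$. Block $(a,b)$ of $\sum_{k,t}t^jA_{k,t}$ is zero unless $j+a-b=Ps$ for an integer $s$, and then $s\ge0$. In that case the block is $\langle\varphi\rangle$, where $\varphi=y^{P-1-a+b}R^s$. This polynomial has degree $P-1+j$ and equals $y^{P-1+j}$ on the axis. By Lemma \ref{lem:dual}, $\langle\varphi\rangle$ is $O(\delta)$ if $j\ge1$. If $j=0$, then $a=b$ and $\langle\varphi\rangle=\Id+O(\delta)$. Apply Theorem \ref{thm:moment} with $M=PN$, $d=Pm$ and $p=2P-1$, and then Lemma \ref{lem:fool}.

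(ii) For $j\ge2$, we have $f(te^1+t^Pe^j)-f(te^1)=t^Pg_j(t)$, where
\[
g_j(t)=\int_0^1\partial_jf(te^1+st^Pe^j)\,ds .
\]
On $[-\frac12,\frac12]$, the function $g_j$ has $q+P-1$ bounded continuous derivatives. Since $g_j(t)=\partial_jf(te^1)+O(t^P)$, we get $g_j^{(P-1)}(0)=[L_Pf]_j$. Interpolate $g_j$ at $q+P-1$ fixed distinct nonzero nodes in $[-1,1]$, scaled by $h$. This gives $[L_Pf]_j$ with error $O(h^q+\eps/h^{2P-1})$. The points on the axis, together with the origin, give $[L_Pf]_1$ with error $O(h^q+\eps/h^P)$. Take $h=\frac12\eps^{1/(q+2P-1)}$.
\end{proof}

For $K\ge q+P$, the exponent $q/(q+2P-1)$ therefore costs between $q(n-1)$ and $(q+P-1)n+1$ evaluations. For $P\ge3$, a gap proportional to $n$ remains.

\section{Conclusion}\label{sec:conc}

For $q\ge2$ and functions with $q+2$ bounded derivatives, Sections \ref{sec:upper} and \ref{sec:lower} determine, to within $q+1$, the number of noisy evaluations needed to approximate an HVP with error $O(\eps^{q/(q+3)})$. With one more bounded derivative than \cite{JP} assumes, the accuracy of the GCSH is available for about three quarters of its cost, and this fraction is optimal as $n\to\infty$. Section \ref{sec:other} shows that no such saving is possible for the diagonal or for the off-diagonal entries.

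Several questions remain open. We do not know the exact exponent at every budget, and Proposition \ref{prop:small} and Example \ref{ex:share} show that it behaves differently in different ranges of $N$. We also do not know whether $3n+O(1)$ evaluations give accuracy $O(\sqrt\eps)$ on $\F_4$, or how to close the gap in Theorem \ref{thm:P}. Finally, our results concern $\eps\to0$ with $n$ and $N$ fixed. We have not optimized the constants or the nodes, and both would matter in a numerical comparison at moderate noise levels.

\end{document}
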